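# Bootstrap Consistency for the Error of Random Forests via Second Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a training set, and let $\mathrm{Err}_t$ be the prediction error of a plurality vote among $t$ random classifiers. Under a first order model of Random Forests, Lopes proved that $\mathrm{Err}_t$ is asymptotically normal and that resampling the classifiers consistently estimates its centered law. This note gives a short, self-contained proof of both statements, for any number of classes and under a weaker regularity assumption. One linear substitution and Chebyshev's inequality show that $\mathrm{Err}_t$ and its bootstrap version are sample means, up to negligible remainders. No empirical process theory, functional delta method, smoothing, or geometric measure theory is needed.

## 1 Introduction

Bagging and Random Forests [Bre96, Bre01] are randomized algorithms, so two runs on the same data give different error rates. Lopes [Lop15] proposed measuring this variability by resampling the classifiers from a single run, and justified the proposal with a consistency theorem. We reprove that theorem by elementary means.

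### 1.1 Motivations

The theorem concerns a sequence of real random variables, but its existing proof takes place in a function space. There one must control the random vote shares at all test points simultaneously, and differentiate the measure of a set under a discontinuous deformation. However, the error rate is an integral over test points. After taking expectations under that integral, it is enough to compare the vote shares at two test points at a time.

### 1.2 Problem setup

We follow the conventions of [Lop15] and treat the training set as non-random. There are $k\ge2$ labels, namely $e_0=0\in\mathbb R^{k-1}$ and the standard basis vectors $e_1,\dots,e_{k-1}$. Their convex hull is the simplex $\Delta$. For $\theta\in\mathbb R^{k-1}$, put $\theta_0:=1-\theta_1-\dots-\theta_{k-1}$.

The classifiers $Q_i:\mathcal X\to\{e_0,\dots,e_{k-1}\}$ are i.i.d. and independent of the test point $(X,Y)$. Their average $\bar Q=\frac1t\sum_{i=1}^tQ_i$ records the vote shares. With ties counted as errors, class $j$ fails to win when these shares lie in
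$$S_j:=\Big\{\theta\in\Delta:\ \theta_j\le\max_{l\ne j}\theta_l\Big\},$$
where class indices range over $0,\dots,k-1$. Writing $\pi_j:=\mathbb P(Y=e_j)$ and $\nu_j:=\mathcal L(X\mid Y=e_j)$, the error rate is
$$\mathrm{Err}_t:=\sum_{j=0}^{k-1}\pi_j\,\nu_j\{x:\bar Q(x)\in S_j\}.\tag{1}$$

### 1.3 Contributions

**A simpler proof.** The argument in [Lop15] lifts the empirical distribution function to a map of the simplex and smooths it with Bernstein polynomials. It then expands a Jacobian, applies Stokes' theorem, and removes the smoothing using the volume of tubular neighborhoods. This takes two propositions and nine technical lemmas. The resulting Hadamard derivative is combined with Donsker's theorem, its bootstrap version, and the functional delta method.

The proof below uses none of these steps. It rests on three observations.

- In suitable affine coordinates, the region of correct classification is an orthant. Its boundary can therefore be handled by a linear substitution.
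- The randomness enters the remainder estimate only through a second moment bound.
- That bound also holds for the bootstrap sample, if one does not condition on the ensemble. A single argument therefore covers both parts of the theorem.

The only outside results used are Fubini's theorem, dominated convergence, Chebyshev's inequality, and the classical limit theorems on the real line.

**By-products.** The class densities need not be differentiable, and the proof gives an explicit linear expansion of $\mathrm{Err}_t$ in $L^1$. The intermediate differentiability theorem of [Lop15], which concerns general convex sets, is bypassed and is not reproved.

### 1.4 Related work

The model, the method, and the theorem are due to Lopes [Lop15, Theorem 1], as is the identification of the linear term as a boundary integral. The journal version [Lop19, Theorem 3.1] also proceeds through lifting, a first variation formula, and the functional delta method. We know of no other proof for general $k$. For two classes, bounds on the variance of the error appear in [CS17, Lop20].

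Chernozhukov, Fernández-Val and Luo [CFL18] compute Hadamard derivatives of probabilities of level sets by integration on manifolds. Feng, Hong and Nekipelov [FHN24, Theorems 3.2.1 and 3.2.3] treat orthants under continuous perturbations, using geometric measure theory. Their derivative is a sum over faces, like formula (9) below. These results are not used here.

Three ideas in the proof have earlier sources. Replacing uniform control of an empirical process by the variance of one increment is the idea of Ghosh's proof of the weak Bahadur representation of a quantile [Gho71]. Magnifying the distance to a boundary is a standard device, developed systematically by Khmaladze [Khm07]. The final step is the classical bootstrap for a sample mean [BF81], whose proof for bounded variables is included.

### 1.5 Outline

Section 2 recalls the resampling method. Section 3 states the theorem, deduces it from a linear expansion, and then proves the expansion.

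### 1.6 Notation and terminology

For a vector $z$, we write $\|z\|$ for its Euclidean norm and $\min z$ for its smallest coordinate. The vector of ones is $\mathbf 1$. The bounded Lipschitz distance $d_{BL}(\lambda,\lambda')$ is the supremum of $|\int g\,d\lambda-\int g\,d\lambda'|$ over 1-Lipschitz functions $g:\mathbb R\to[-1,1]$. It metrizes weak convergence, denoted $\xrightarrow{w}$. Random laws $\lambda_t$ converge weakly to $\lambda$ *in probability* if $d_{BL}(\lambda_t,\lambda)\to0$ in probability. The law $N(0,0)$ is the point mass at zero.

## 2 Method

Let $J_1,\dots,J_t$ be i.i.d. uniform on $\{1,\dots,t\}$, independently of everything else. The bootstrap error $\mathrm{Err}_t^*$ is defined by (1), with $\bar Q$ replaced by $\frac1t\sum_{i=1}^tQ_{J_i}$. As in [Lop15], the theorem concerns the exact conditional law of this quantity. It leaves aside the estimation of the $\nu_j$ and the use of finitely many bootstrap replicates.

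## 3 Main Result

### 3.1 The first order model

Given $\theta\in\Delta$, cut $[0,1]$ into consecutive intervals $I_1(\theta),\dots,I_{k-1}(\theta),I_0(\theta)$ of lengths $\theta_1,\dots,\theta_{k-1},\theta_0$. A shared endpoint goes to the earliest interval, although this choice plays no role. Set $\tau(\theta,u):=e_l$ when $u\in I_l(\theta)$. The first order classifiers are
$$T_i(x):=\tau(\vartheta(x),U_i),$$
where $\vartheta(x):=\mathbb E[Q_1(x)]$ and $U_1,U_2,\dots$ are i.i.d. Uniform$[0,1]$.

We need two properties of the Borel function $\tau$. For every $\theta\in\Delta$,
$$\int_0^1\tau(\theta,u)\,du=\theta,\qquad\text{and}\qquad\lim_{\theta'\to\theta}\tau(\theta',u)=\tau(\theta,u)\ \text{ for almost every }u.\tag{2}$$
The limit holds whenever $u$ is not an endpoint of one of the intervals $I_l(\theta)$.

### 3.2 Bootstrap consistency

Let $\mu_j:=\mathcal L(\vartheta(X)\mid Y=e_j)$ and $\mathrm{err}:=\sum_j\pi_j\mu_j(S_j)$.

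**Assumption 1.** Each $\mu_j$ has a Lebesgue density $f_j$ that is bounded on $\Delta$ and continuous on the interior of $\Delta$.

The assumptions in [Lop15] and [Lop19] imply this one. Both also require $f_j$ to have a bounded continuous gradient.

**Theorem 1** (Bootstrap consistency). *Let $Q_i=T_i$ for all $i$, and let Assumption 1 hold. Then there is a constant $\sigma\ge0$ such that, as $t\to\infty$,*
$$\mathcal L\big(\sqrt t(\mathrm{Err}_t-\mathrm{err})\big)\xrightarrow{w}N(0,\sigma^2)$$
*and*
$$\mathcal L\big(\sqrt t(\mathrm{Err}_t^*-\mathrm{Err}_t)\,\big|\,T_1,\dots,T_t\big)\xrightarrow{w}N(0,\sigma^2)\quad\text{in probability.}$$

### 3.3 A linear expansion

Put $U_i^*:=U_{J_i}$. From now on, $V=(V_1,\dots,V_t)$ denotes either $U=(U_1,\dots,U_t)$ or $U^*=(U_1^*,\dots,U_t^*)$. Expectations are over both the $U_i$ and the $J_i$, unless conditioning is shown. Define
$$\mathcal E_j(V):=\mu_j\Big\{\theta:\ \frac1t\sum_{i=1}^t\tau(\theta,V_i)\in S_j\Big\},\qquad G_th:=\frac1{\sqrt t}\sum_{i=1}^th(V_i).$$
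Under the first order model, $\mathrm{Err}_t=\sum_j\pi_j\mathcal E_j(U)$ and $\mathrm{Err}_t^*=\sum_j\pi_j\mathcal E_j(U^*)$.

**Theorem 2** (Linear expansion). *Under Assumption 1, for each $j$ there is a bounded Borel function $\psi_j:[0,1]\to\mathbb R$ with integral zero such that, for both choices of $V$,*
$$\mathbb E\,\Big|\sqrt t\big(\mathcal E_j(V)-\mu_j(S_j)\big)-G_t\psi_j\Big|\longrightarrow0.$$

The proof is in Section 3.5.

### 3.4 Deduction of Theorem 1

Let $\psi:=\sum_j\pi_j\psi_j$ and $\sigma^2:=\int_0^1\psi^2$. The first assertion follows from Theorem 2 with $V=U$ and the central limit theorem.

For the second, put $\bar\psi_t:=\frac1t\sum_i\psi(U_i)$. Subtracting the expansion for $U$ from the expansion for $U^*$ gives
$$\sqrt t(\mathrm{Err}_t^*-\mathrm{Err}_t)=Z_t+R_t,\qquad Z_t:=\frac1{\sqrt t}\sum_{i=1}^t\big(\psi(U_i^*)-\bar\psi_t\big),\qquad\mathbb E|R_t|\to0.$$
Given $U$, the variables $\psi(U_i^*)-\bar\psi_t$ are i.i.d., centered, and bounded by $2\sup|\psi|$. Their conditional variance $\hat\sigma_t^2$ tends to $\sigma^2$ almost surely, by the strong law. On that event, the conditional characteristic function of $Z_t$ at any $\xi\in\mathbb R$ is
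$$\Big(1-\frac{\xi^2\hat\sigma_t^2}{2t}+O(t^{-3/2})\Big)^t\longrightarrow e^{-\xi^2\sigma^2/2}.$$
Thus $\mathcal L(Z_t\mid U)\xrightarrow{w}N(0,\sigma^2)$ almost surely. Moreover,
$$d_{BL}\big(\mathcal L(Z_t+R_t\mid U),\,\mathcal L(Z_t\mid U)\big)\le\mathbb E\big[|R_t|\,\big|\,U\big],$$
and the right side tends to zero in $L^1$.

Finally, $\mathrm{Err}_t^*-\mathrm{Err}_t$ is determined by $T_1,\dots,T_t$ and the independent indices $J_1,\dots,J_t$. Its conditional law given $U$ is therefore also its conditional law given $T_1,\dots,T_t$. $\square$

### 3.5 Proof of Theorem 2

**Step 1: A second moment bound.** Let $h$ be a bounded, vector-valued Borel function on $[0,1]$ with integral zero. For $i\ne i'$, the quantity $\mathbb E\langle h(V_i),h(V_{i'})\rangle$ vanishes if $V=U$. If $V=U^*$, it equals $\mathbb P(J_i=J_{i'})\int\|h\|^2=t^{-1}\int\|h\|^2$. In either case, expanding the square gives
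$$\mathbb E\|G_th\|^2\le2\int_0^1\|h(u)\|^2\,du.\tag{3}$$

**Step 2: Margins as coordinates.** Fix $j$, and let
$$\Lambda(\theta):=(\theta_j-\theta_l)_{l\ne j}$$
list the margins of class $j$ over its rivals. This is an affine bijection of $\mathbb R^{k-1}$, since $k$ numbers with sum one are determined by these differences. A point $\theta\in\Delta$ lies in $S_j$ exactly when $\min\Lambda(\theta)\le0$. The simplex $K:=\Lambda(\Delta)$ is contained in $[-1,1]^{k-1}$. Its interior contains $0$, the image of the barycenter of $\Delta$.

Let $p$ be the density of the image of $\mu_j$ under $\Lambda$, so that $p$ is a constant multiple of $f_j\circ\Lambda^{-1}$ on $K$. For $z=\Lambda(\theta)\in K$, put
$$h_z(u):=\Lambda(\tau(\theta,u))-z.$$
For $z\notin K$, set $p(z):=0$ and $h_z:=0$. Let $W_t(z):=G_th_z$.

Affine maps commute with averages. Hence $\int h_z=0$ by (2), and the margins of the ensemble at $z\in K$ are $z+t^{-1/2}W_t(z)$. It follows that
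$$\mathcal E_j(V)-\mu_j(S_j)=\int\Big(1\big\{\min\big(z+t^{-1/2}W_t(z)\big)\le0\big\}-1\{\min z\le0\}\Big)p(z)\,dz.\tag{4}$$

The functions $h_z$ are uniformly bounded, so (3) gives a constant $C$ with
$$\mathbb E\|W_t(z)\|^2\le C\qquad\text{for all }t\text{ and }z.\tag{5}$$
Also, for any deterministic sequence $z_t\to y\notin\partial K$,
$$p(z_t)\to p(y)\qquad\text{and}\qquad\mathbb E\|W_t(z_t)-W_t(y)\|^2\le2\int_0^1\|h_{z_t}-h_y\|^2\to0.\tag{6}$$
For $y$ in the interior of $K$, this follows from Assumption 1, (2), (3), and bounded convergence. For $y\notin K$, all the terms eventually vanish.

**Step 3: Rescaling the smallest margin.** For $l\ne j$, let $\Gamma_l$ be the set of vectors $y$ with $y_l=0$ and all other coordinates in $(0,2]$. Give it $(k-2)$-dimensional Lebesgue measure $dy$, which is a unit point mass when $k=2$. The union $\Gamma$ of these disjoint sets has finite measure $|\Gamma|$. For $y\in\Gamma$, let $l(y)$ be the index of its zero coordinate.

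Almost every $z\in K$ has a unique smallest coordinate $z_l$. Such a point can be written in exactly one way as
$$z_t(y,s):=y+\frac{s}{\sqrt t}\mathbf 1,\qquad(y,s)\in\Gamma\times\mathbb R,$$
namely with $s=\sqrt t\,z_l$ and $y=z-z_l\mathbf 1$. On each $\Gamma_l\times\mathbb R$ this substitution is linear and triangular, with $\sqrt t\,dz=ds\,dy$.

Abbreviate $z_t=z_t(y,s)$, and define
$$A_t:=\min\big(\sqrt t\,y+W_t(z_t)\big),\qquad B_t:=[W_t(y)]_{l(y)},\qquad\chi(s,a):=1\{s+a\le0\}-1\{s\le0\}.$$
Note that $B_t$ does not depend on $s$, and that
$$|\chi(s,a)|\le1\{|s|\le|a|\},\qquad\int_{\mathbb R}\chi(s,a)\,ds=-a.\tag{7}$$
At $z=z_t$, the two minima in (4) are $(s+A_t)/\sqrt t$ and $s/\sqrt t$. Therefore
$$\sqrt t\big(\mathcal E_j(V)-\mu_j(S_j)\big)=\int_\Gamma\int_{\mathbb R}\chi(s,A_t)\,p(z_t)\,ds\,dy.\tag{8}$$

Now define
$$\psi_j(u):=-\int_\Gamma[h_y(u)]_{l(y)}\,p(y)\,dy.\tag{9}$$
This function is bounded, has integral zero, and does not depend on $t$ or $V$. By (7),
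$$G_t\psi_j=-\int_\Gamma B_t\,p(y)\,dy=\int_\Gamma\int_{\mathbb R}\chi(s,B_t)\,p(y)\,ds\,dy.$$
Comparing this with (8) and using Fubini's theorem, it suffices to prove that
$$\int_\Gamma\int_{\mathbb R}\mathbb E|D_t|\,ds\,dy\to0,\qquad\text{where}\quad D_t:=\chi(s,A_t)\,p(z_t)-\chi(s,B_t)\,p(y).\tag{10}$$

**Step 4: Dominated convergence.** Let $M:=\sup p$, so that $|D_t|\le2M$. Since $\min y=0$, we have $|A_t|\le\|W_t(z_t)\|$. Also $|B_t|\le\|W_t(y)\|$. By (7), $D_t$ vanishes unless one of these two norms is at least $|s|$. Chebyshev's inequality and (5) give
$$\mathbb E|D_t|\le2M\min\{1,\,2C/s^2\}.\tag{11}$$
This bound does not depend on $t$ and is integrable over $\Gamma\times\mathbb R$.

Almost every $y\in\Gamma$ lies outside $\partial K$. Indeed, the hyperplane $\{y_l=0\}$ contains the interior point $0$ of $K$, so it meets each facet of $K$ in a set that is empty or of dimension at most $k-3$. Fix such a $y$, fix $s$, and put $l=l(y)$. Then
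$$A_t-B_t=\min_{m\ne j}\Big(\sqrt t\,y_m+[W_t(z_t)]_m-[W_t(y)]_l\Big).$$
The term $m=l$ tends to $0$ in probability by (6). Every other term tends to $+\infty$ in probability by (5), because $y_m>0$. Hence $A_t-B_t\to0$ in probability.

Let $\delta>0$. If $|s+B_t|>\delta\ge|A_t-B_t|$, then $s+A_t$ and $s+B_t$ have the same sign, so $\chi(s,A_t)=\chi(s,B_t)$. Consequently,
$$\mathbb E\big[|D_t|\,1\{|s+B_t|>\delta\}\big]\le|p(z_t)-p(y)|+2M\,\mathbb P(|A_t-B_t|>\delta)\longrightarrow0.$$
By (11) and dominated convergence, the integral of the left side over $\Gamma\times\mathbb R$ tends to zero.

For the remaining part, recall that $B_t$ does not depend on $s$. Thus, for every $y$ and every realization of $V$,
$$\int_{\mathbb R}|D_t|\,1\{|s+B_t|\le\delta\}\,ds\le4M\delta.$$
The upper limit of the integral in (10) is therefore at most $4M\delta|\Gamma|$. Letting $\delta\downarrow0$ proves (10). $\square$

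**Remark.** When $k=2$, we have $\Gamma=\{0\}$, and (9) reduces to
$$\psi_j(u)=(-1)^jf_j(\tfrac12)\big(1\{u\le\tfrac12\}-\tfrac12\big).$$
Hence $\sigma^2=\frac14\big(\pi_0f_0(\frac12)-\pi_1f_1(\frac12)\big)^2$. The class-wise limiting variance $\frac14f_j(\frac12)^2$ agrees with the constant in [Lop20, Theorem 2].
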